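# Nearly optimal data access for the neighbor graph of Neighborhood Preserving Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood Preserving Embedding (NPE) begins by finding the neighbors of each of $m$ points in $\mathbb R^n$. Pan et al. (arXiv:2110.11541) gave a quantum algorithm for NPE in which this step is the bottleneck: it makes about $m^{3/2}\,\mathrm{polylog}(mn)$ quantum accesses to the Kerenidis–Prakash data structure. We determine how far this count can be reduced. A *classical* algorithm that reads $m\epsilon^{-2}\,\mathrm{polylog}(mn/\epsilon)$ cells of the same structure estimates all normalized inner products to within $\epsilon$. Under margin and conditioning assumptions, this gives the neighbor graph and the weight matrix of NPE. The bound is optimal up to the logarithmic factors, even for quantum algorithms, when $n\ge 2m$ and $m^{-1/2}\le\epsilon\le1/5$. A factor $\log n$ is also necessary when $n\ge m^2$. In the sample-and-query model, the usual classical substitute for this data structure, the task needs $\Omega(m^2)$ accesses when $n\ge m^{10}$. These results concern data access. The running time of our algorithm is quadratic in $m$.

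## I. INTRODUCTION

Many quantum machine learning algorithms assume that each input vector is stored as a binary tree of partial sums in quantum random access memory (QRAM) [1]. This is what allows their cost to be polylogarithmic in the dimension $n$. To measure the quantum advantage, one should ask what a classical algorithm can do with the same trees.

Neighborhood Preserving Embedding (NPE) [2] is a dimensionality reduction method built on the neighbor graph of the data. Pan et al. [3] proposed a quantum algorithm for it. With $m$ points and about $k$ neighbors per point, their first sub-algorithm searches the pairs of points at cost $m^{3/2}k^{1/2}\,\mathrm{polylog}(mn)$. The costs stated for their other two sub-algorithms are nearly linear in $m$. A neighbor search of order $m^{3/2}$ also appears in later work on quantum dimensionality reduction [4].

Classically, Tang's estimator [5] obtains one inner product from $O(\epsilon^{-2})$ samples and entry queries, and hence all of them from about $m^2\epsilon^{-2}$. Random projections [6] and coordinated sampling [7] compress each point separately, but they scan all its nonzero entries. The data structures of Ref. [8] read few coordinates of a query point, after the stored points have been preprocessed in full. To our knowledge, no classical algorithm with polylogarithmic dependence on $n$ used a subquadratic number of reads.

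Quantum algorithms have another option when distances are promised to avoid the threshold. Aaronson's gentle measurement procedure for gapped observables [9], applied to states encoding all the points, then uses a nearly linear number of state preparations. It keeps those states in quantum memory throughout.

In this paper, we show that nearly linear access needs no quantum resource and no promise. A classical algorithm obtains the whole Gram matrix from $m\epsilon^{-2}\,\mathrm{polylog}(mn/\epsilon)$ reads (Theorem 1). For $n\ge2m$ and $m^{-1/2}\le\epsilon\le1/5$, quantum access can save at most the logarithmic factors (Theorem 2).

The internal nodes of the trees are essential. With samples and entry queries alone, $\Omega(m^2)$ accesses are needed for $n\ge m^{10}$ (Theorem 3). So a lower bound in the sample-and-query model [5, 10] need not hold for the data structure that the model stands for.

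The algorithm has two parts. First, given any graph on the points, random walks estimate the overlaps on half of its edges with a nearly linear number of reads, however many edges there are. The proof uses a vertex-weighted form of Foster's theorem on electrical networks [11]. Second, the overlaps at one level of the trees certify the estimates at the next level, so we can tell which edges are finished and repeat on the others. Handling half of the edges and recursing is a pattern taken from graph sparsification [12].

Sec. II reviews NPE and defines the access models. Sec. III gives the algorithm and compares it with Ref. [3]. Sec. IV gives the lower bounds, and Sec. V concludes.

## II. REVIEW OF NPE AND THE DATA STRUCTURE

Let $X$ have nonzero rows $\mathbf x_0,\dots,\mathbf x_{m-1}\in\mathbb R^n$, where $m,n\ge2$, and let $h=\max_i\|\mathbf x_i\|$. The version of NPE in Ref. [3] has three steps.

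Step 1: For a given radius $r$, find the neighbor sets $Q_i=\{j\ne i:\|\mathbf x_i-\mathbf x_j\|\le r\}$.

Step 2: Form $C^{(i)}_{jl}=\langle\mathbf x_i-\mathbf x_j,\mathbf x_i-\mathbf x_l\rangle$ for $j,l\in Q_i$. Row $i$ of the weight matrix $W$ is supported on $Q_i$, where it equals
$$W_i=\frac{[C^{(i)}]^{-1}\mathbf 1}{\mathbf 1^T[C^{(i)}]^{-1}\mathbf 1}.$$

Step 3: Find the eigenvectors of $(I-W)^T(I-W)$ with the smallest nonzero eigenvalues, and regress them on $X$ to get the transformation matrix.

We take $n=2^L$ and identify coordinates with the leaves of a binary tree of depth $L$. The children of a node $v$ are $v0$ and $v1$, and its depth is $|v|$. For each row $i$ and node $v$, the structure of Ref. [1] has a cell containing $\sum_{a\text{ below }v}X_{ia}^2$. A leaf cell also contains the sign of its entry. One further tree stores the row norms.

A *read* returns one cell. A *quantum read* does so in superposition. Each oracle used in Ref. [3] is implemented with $O(\log mn)$ quantum reads. Define
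$$p_i(v)=\frac1{\|\mathbf x_i\|^2}\sum_{a\text{ below }v}X_{ia}^2 .$$
At each depth, $p_i$ is a probability distribution. It can be sampled with $O(L)$ reads by descending from the root.

In the weaker *sample-and-query* model, an algorithm may query entries and norms, sample a row in proportion to its squared norm, and sample a leaf from any $p_i$.

We assume exact real arithmetic. The notation $\tilde O$ hides factors polylogarithmic in $m$, $n$ and the other parameters.

## III. CLASSICAL ALGORITHM FOR THE NEIGHBOR GRAPH

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2]$. There is a classical randomized algorithm that makes*
$$O\!\left(\frac m{\epsilon^2}\log^7\frac{mn}{\epsilon\delta}\right)$$
*reads and, for every $X$, with probability at least $1-\delta$, estimates all $\langle\mathbf x_i,\mathbf x_j\rangle$ to within $\epsilon\|\mathbf x_i\|\|\mathbf x_j\|$. It performs $\tilde O(m^2/\epsilon^2)$ arithmetic operations.*

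Letting all rows descend their trees with shared coins does not suffice. Suppose one nonnegative unit vector branches with probability $1/2$ at every node and another with probability $1/2+L^{-1/2}$. Their inner product tends to $e^{-1/2}$, but the two descents reach the same leaf with probability at most $e^{-\sqrt L}$.

We first read all the roots, so we may assume $\|\mathbf x_i\|=1$. For a pair $e=\{i,j\}$ and $0\le t\le L$, define the *overlap at depth $t$* by
$$G_t(e)=\sum_{|v|=t}b_v(e),\qquad b_v(e)=\sqrt{p_i(v)p_j(v)}.$$

For an internal node, let $g_v=(b_{v0}+b_{v1})/b_v$, with $g_v=0$ if $b_v=0$. By the Cauchy–Schwarz inequality, $g_v\in[0,1]$. For a leaf, let $g_v=1$ if $X_{iv}X_{jv}>0$, and $g_v=0$ otherwise. Then
$$G_0=1,\qquad G_{t+1}=\sum_{|v|=t}b_vg_v\quad(0\le t\le L),\qquad \langle\mathbf x_i,\mathbf x_j\rangle=2G_{L+1}-G_L,\tag{1}$$
where the case $t=L$ defines $G_{L+1}$.

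### A. Algorithm to estimate half of a given set of pairs

Fix a depth $t\le L$, a nonempty set $E$ of pairs, and $\eta,\delta'\in(0,1/2]$. We regard $E$ as a graph on the rows, with degrees $d_l$. In this subsection $v$ ranges over the nodes of depth $t$.

#### 1. Algorithm details

The *$v$-walk* is the following Metropolis chain on the vertices with $d_lp_l(v)>0$. A step that begins at $l$ *proposes* a uniformly random adjacent vertex $l'$. It reads the cells of row $l'$ at $v$ and at the children of $v$, if there are any. It then moves to $l'$ with probability $\min\{1,p_{l'}(v)/p_l(v)\}$, and otherwise stays at $l$. The chain is reversible with respect to the measure $d_lp_l(v)$.

All rows met by one walk are read at the same node, so a walk of $s$ steps can serve on the order of $s^2$ pairs. The difficulty is to weight these observations, since the probability of observing a given pair is unknown.

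For given $v$ and $e\in E$, name the endpoints $i,j$ so that $p_i(v)\ge p_j(v)$, breaking ties by index. Call $(v,e)$ *balanced* if $p_j(v)\ge\eta^2p_i(v)>0$. In that case, start the $v$-walk at $i$ and run it up to and including the first step that proposes $j$. Let

- $\ell$ be the number of these steps, and
- $N$ be the number of them that begin at $i$.

Both are finite almost surely, because $i$ is recurrent and adjacent to $j$. We write $\Pr_{v,e}$ and $\mathbb E_{v,e}$ for this experiment.

The following lemma is proved in Appendix A.

**Lemma 1.** *Let $J=\lceil2\log_2(1/\eta)\rceil+2$. For every $v$,*
$$\sum_{e:\,(v,e)\text{ balanced}}\frac{p_j(v)}{d_i}\,\mathbb E_{v,e}N\ \le\ 4J\sum_l p_l(v).$$

Set
$$\rho_0=16Jm,\qquad \Lambda=\frac{\rho_0}\eta,\qquad \alpha_v(e)=\frac{2|E|}{d_i}\sqrt{\frac{p_j(v)}{p_i(v)}} .$$
Let $T$ be the least power of two with $T\ge17\rho_0\eta^{-2}\ln(5m^2/\delta')$. The procedure has three stages.

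1. For each scale $s=1,2,4,\dots,T$, generate $T/s$ independent walks. For each one, choose $Z_0=l$ with probability $d_l/(2|E|)$, draw $v$ from $p_l$, and read row $l$ at $v$ and its children. Then run $3s$ steps of the $v$-walk $Z_0,Z_1,\dots$.

2. Give each walk a score $Y$ for each $e\in E$. If $(v,e)$ is not balanced, the score is $0$. Otherwise, for each time $0\le\tau<s$ with $Z_\tau=i$, let $\ell_\tau$ and $N_\tau$ be the values of $\ell$ and $N$ for the walk from time $\tau$ onward. *Mark* $\tau$ if
$$s\le\ell_\tau<2s\qquad\text{and}\qquad\alpha_v(e)N_\tau\le\Lambda .$$
The score $Y$ is $\alpha_v(e)$ times the number of marked times.

3. For each $e$, sum over the walks of all scales to get
$$S_e=\frac1T\sum Y,\qquad S'_e=\frac1T\sum Yg_v(e),\qquad V_e=\frac1T\sum Y^2 .$$
*Reject* $e$ if $V_e>4\rho_0$. Otherwise return $(S_e,S'_e)$.

The first $3s$ steps determine the marks. A score can be nonzero only if both endpoints of $e$ were read during that walk, so stages 2 and 3 need no further reads.

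#### 2. Complexity analysis

**Lemma 2.** *There are nonrandom numbers $\chi_v(e)\in[0,1]$ such that both of the following hold with probability at least $1-\delta'$.*

*(i) Every unrejected $e$ satisfies $|S_e-\sum_v\chi_vb_v|\le\eta$ and $|S'_e-\sum_v\chi_vb_vg_v|\le\eta$.*

*(ii) At least half of the edges are unrejected and satisfy $\sum_v(1-\chi_v)b_v\le4\eta$.*

*The procedure uses $O(T(L+\log T))$ reads and $\tilde O(mT)$ operations.*

*Proof.* Fix $e$. A primed sum runs over those $v$ for which $(v,e)$ is balanced.

*Range of a score.* If $\tau$ is marked, then $\ell_\tau\ge s$. Every later marked time is less than $\tau+s$, so it is one of the visits counted by $N_\tau$. Hence there are at most $N_\tau$ marked times from $\tau$ onward. Applying this to the first marked time, and then to each marked time, gives
$$0\le Y\le\Lambda,\qquad Y^2\le2\alpha_v^2\sum_{\tau\text{ marked}}N_\tau .\tag{2}$$

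*Means.* By stationarity, the probability that a walk uses node $v$ and has $Z_\tau=i$ is $d_ip_i(v)/(2|E|)$ for every $\tau$. Multiplying this probability by $\alpha_v$ gives $b_v$. By the Markov property, a walk of scale $s$ therefore satisfies, for each balanced $v$,
$$\mathbb E\big[Y\cdot\mathbf 1\{\text{the walk uses }v\}\big]=s\,b_v\Pr_{v,e}[\,s\le\ell<2s,\ \alpha_vN\le\Lambda\,].\tag{3}$$
Define $\chi_v=\Pr_{v,e}[\ell<2T,\ \alpha_vN\le\Lambda]$ for balanced $v$, and $\chi_v=0$ otherwise. Summing Eq. (3) over all walks gives
$$\mathbb ES_e=\sum_v\chi_vb_v,\qquad \mathbb ES'_e=\sum_v\chi_vb_vg_v .$$
The same calculation with the second bound in Eq. (2) gives
$$\mathbb EV_e\le2\rho(e),\qquad\text{where}\quad\rho(e)={\sum_v}'\,b_v\alpha_v\,\mathbb E_{v,e}N .$$

*Good edges.* We have $b_v\alpha_v=2|E|\,p_j(v)/d_i$ and $\sum_v\sum_lp_l(v)=m$. Lemma 1 thus gives $\sum_e\rho(e)\le8Jm|E|$. Call $e$ *good* if $\rho(e)\le\rho_0$. By Markov's inequality, at least half of the edges are good.

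For a good edge, the missing overlap $\sum_v(1-\chi_v)b_v$ has three sources.

- An unbalanced node has $b_v\le\eta\max\{p_i(v),p_j(v)\}$. These nodes contribute at most $2\eta$.
- By Markov's inequality, ${\sum_v}'b_v\Pr_{v,e}[\alpha_vN>\Lambda]\le\rho(e)/\Lambda\le\eta$.
- Eqs. (2) and (3) also hold for the scales $s=2T,4T,\dots$, which are never run. They give ${\sum_v}'b_v\Pr_{v,e}[s\le\ell<2s,\ \alpha_vN\le\Lambda]\le\Lambda/s$. These scales together contribute at most $\Lambda/T\le\eta$.

The total is at most $4\eta$.

*Concentration.* We use standard bounds for a sum $\Sigma$ of independent variables in $[0,c]$ with $\mathbb E\Sigma=\mu$ [13]. The Chernoff bounds are $\Pr[\Sigma\le\mu/2]\le e^{-\mu/(8c)}$ and $\Pr[\Sigma\ge2\mu']\le e^{-\mu'/(3c)}$ for any $\mu'\ge\mu$. If the second moments sum to at most $w$, Bernstein's inequality is
$$\Pr[|\Sigma-\mu|>y]\le2\exp\!\left(-\frac{y^2}{2w+2cy/3}\right).$$

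Put $\theta=T\eta^2/\rho_0$. The scores of different walks are independent, and $Y^2\le\Lambda^2=\rho_0^2/\eta^2$. Hence:

- A good edge is rejected with probability at most $e^{-2\theta/3}$.
- An edge with $\mathbb EV_e>8\rho_0$ escapes rejection with probability at most $e^{-\theta}$.
- If $\mathbb EV_e\le8\rho_0$, each of $S_e$ and $S'_e$ deviates from its mean by more than $\eta$ with probability at most $2e^{-\theta/17}$.

A union bound over the edges gives failure probability at most $5m^2e^{-\theta/17}\le\delta'$. This proves (i) and (ii).

*Cost.* There are fewer than $2T$ walks, each started with $O(L)$ reads. There are $3T(1+\log_2T)$ steps, each making at most three reads. To compute the scores of a walk, list the times at which each vertex is occupied and proposed. For each $\tau$ and each vertex adjacent to $Z_\tau$, a constant number of binary searches decides the mark. ∎

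### B. Algorithm to obtain all inner products

Lemma 2 does not say which edges have little missing overlap. We can recognize them if $G_t$ is already known approximately, and this lets us pass from depth $t$ to depth $t+1$.

#### 1. Algorithm details

Put $\eta=\epsilon/(16(L+1))$, $R=\lceil2\log_2m\rceil$ and $\delta'=\delta/(R(L+1))$.

> **Algorithm 1: Estimating the Gram matrix**
>
> 1. Set $\hat G_0(e)=1$ for every pair $e$.
> 2. For $t=0,\dots,L$, let $E$ be the set of all pairs, and repeat the following until $E$ is empty. Abort if $R$ rounds do not empty it.
>    - Run the procedure of Sec. III A on $(t,E)$ with fresh randomness.
>    - *Accept* each unrejected $e$ with $S_e\ge\hat G_t(e)-5\eta$. For such $e$, set $\hat G_{t+1}(e)=S'_e-\eta$ and remove $e$ from $E$.
> 3. Return $2\hat G_{L+1}(e)-\hat G_L(e)$ for every pair $e$.

#### 2. Complexity analysis

*Proof of Theorem 1.* Conditioned on the past, each call satisfies Lemma 2 with probability at least $1-\delta'$. So all calls do with probability at least $1-\delta$. On this event we show by induction that every pair satisfies
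$$\hat G_t\le G_t\le\hat G_t+8t\eta .\tag{4}$$
This holds for $t=0$. Assume it for $t$.

An edge as in Lemma 2(ii) has $S_e\ge G_t-5\eta\ge\hat G_t-5\eta$, so it is accepted. Each round therefore removes at least half of $E$, and $R$ rounds empty it.

Now consider any accepted edge, and let $U=\sum_v(1-\chi_v)b_v$ be its missing overlap in that round. By Lemma 2(i), the acceptance test and Eq. (4),
$$U\le G_t-S_e+\eta\le8t\eta+6\eta .$$
Since $0\le g_v\le1$, Eq. (1) gives $0\le G_{t+1}-\sum_v\chi_vb_vg_v\le U$. Hence
$$S'_e-\eta\le G_{t+1}\le S'_e+\eta+U\le(S'_e-\eta)+8(t+1)\eta ,$$
which is Eq. (4) for $t+1$. By Eq. (1), each output has error at most $16(L+1)\eta=\epsilon$.

Let $\lambda=\log(mL/(\epsilon\delta))$. There are $O(L\lambda)$ calls, each with $T=O(mL^2\lambda^2/\epsilon^2)$. The number of reads is $O(m\epsilon^{-2}L^3\lambda^3(L+\lambda))$, and the number of operations is $\tilde O(m^2/\epsilon^2)$. ∎

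### C. The total complexity and comparison

Ref. [3] estimates squared distances to a fixed accuracy $\epsilon_1$. We state the corresponding margin assumption explicitly.

**Corollary 1.** *Suppose no squared distance lies in $(r^2,r^2+\epsilon_1)$, where $0<\epsilon_1\le h^2$.*

*(a) With high probability, $\tilde O(mh^4/\epsilon_1^2)$ classical reads determine all the sets $Q_i$, whatever their sizes.*

*(b) Suppose also that $1\le|Q_i|\le k$, that all distances are at least $\epsilon_0$, and that each $C^{(i)}$ is positive definite with condition number at most $\kappa$. Then, with high probability, a further $\tilde O\big(mk^2\kappa^3h^4/(\gamma^2\epsilon_0^4)\big)$ reads give every $W_i$ to relative Euclidean error $\gamma\in(0,1)$.*

*Proof.* (a) The norms are known exactly. Apply Theorem 1 with $\epsilon=\epsilon_1/(5h^2)$, and compare each estimated squared distance with $r^2+\epsilon_1/2$.

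(b) Write $C=C^{(i)}$ and $\mathbf u=C^{-1}\mathbf 1$. Theorem 1 gives each entry of $C$ to within $3\epsilon h^2$. The least eigenvalue of $C$ is at least $\epsilon_0^2/\kappa$. If $\beta=3k\kappa\epsilon h^2/\epsilon_0^2\le1/2$, we therefore obtain $\mathbf u$ to within $2\beta\|\mathbf u\|$. Moreover,
$$(\mathbf 1^T\mathbf u)^2=(\mathbf u^TC\mathbf u)(\mathbf 1^TC^{-1}\mathbf 1)\ge\|\mathbf u\|^2\|\mathbf 1\|^2/\kappa ,$$
so $\mathbf 1^T\mathbf u$ has relative error at most $2\beta\sqrt\kappa$. It suffices to choose $\epsilon$ so that $\beta\sqrt\kappa=\gamma/8$. ∎

The eigenproblem in Step 3 involves only $W$ and needs no more reads. Our result does not cover the final regression, for which the quantum cost stated in Ref. [3] is already nearly linear in $m$.

Table I compares the algorithms for Step 1. The quantum algorithm keeps its advantage in running time.

**TABLE I.** Cost of Step 1 for constant $h$, $k$ and $\epsilon_1$, omitting factors of $\mathrm{polylog}(mn)$.

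| Algorithm | Type of access | Accesses | Time |
|---|---|---|---|
| Pairwise estimation [5] | sample and query | $m^2$ | $m^2$ |
| Pan et al. [3] | quantum reads | $m^{3/2}$ | $m^{3/2}$ |
| Algorithm 1 | classical reads | $m$ | $m^2$ |

## IV. LOWER BOUNDS

In this section all points are unit vectors, and algorithms must succeed with probability at least $2/3$. We use two known results.

**Lemma 3** ([14]). *Computing the parity of $q$ bits takes $\Omega(q)$ quantum queries.*

**Lemma 4** ([15]). *Let $F$ be a function on a finite set of inputs. Let $\Gamma\neq0$ be a nonnegative symmetric matrix indexed by the inputs, with $\Gamma[x,y]=0$ whenever $F(x)=F(y)$. For each cell $c$, obtain $\Gamma_c$ from $\Gamma$ by keeping only the entries for which $x$ and $y$ differ at $c$. Then computing $F$ takes $\Omega(\|\Gamma\|/\max_c\|\Gamma_c\|)$ quantum queries.*

**Theorem 2.**

*(a) Let $3k$ divide $m$, and let $n\ge2m$. Step 1 takes $\Omega(mk)$ quantum reads, even if every point has $\Theta(k)$ neighbors and the margin is $\epsilon_1=k^{-1/2}$.*

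*(b) Let $n\ge2m$ and $m^{-1/2}\le\epsilon\le1/5$. Estimating all inner products to within $\epsilon$ takes $\Omega(m/\epsilon^2)$ quantum reads.*

*(c) Let $n\ge m^2$. Step 1 with $r=\epsilon_1=1$ takes $\Omega(m\log n)$ quantum reads.*

*Proof.* (a) Divide the points into $m/(3k)$ blocks with disjoint supports. A block uses $2k+2$ coordinates $(l,c)$, where $0\le l\le k$ and $c\in\{0,1\}$. We place $(l,0)$ and $(l,1)$ at sibling leaves. The block contains the $2k$ fixed points
$$\mathbf y_{l,c}=\frac{\mathbf e_{0,0}+\mathbf e_{l,c}}{\sqrt2},\qquad 1\le l\le k,$$
and $k$ points of the form
$$\mathbf x=\frac{\mathbf e_{0,1}}{\sqrt2}+\frac1{\sqrt{2k}}\sum_{l=1}^k\mathbf e_{l,z_l},$$
each with its own hidden string $z\in\{0,1\}^k$.

Two points of the same kind in one block have inner product at least $1/2$. Within a block, $\langle\mathbf x,\mathbf y_{l,c}\rangle$ is $1/(2\sqrt k)$ if $z_l=c$, and $0$ otherwise. Different blocks are orthogonal. So every squared distance is either $2$ or at most $r^2:=2-k^{-1/2}$. Every point has between $2k-1$ and $3k-1$ neighbors.

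The neighbor sets determine all $mk/3$ hidden bits, and hence their parity. No internal cell depends on these bits, and each leaf cell depends on at most one. A quantum read can therefore be simulated by two bit queries, and Lemma 3 applies.

(b) Take $k=\lfloor1/(25\epsilon^2)\rfloor$. Use the construction in (a) on $3k\lfloor m/(3k)\rfloor\ge m/2$ points, and pad with unused basis vectors. Since $\epsilon<1/(4\sqrt k)$, the estimates determine the hidden bits.

(c) Put $H=\lfloor L/2\rfloor$. Form $\lfloor m/2\rfloor$ pairs of points, and give each pair its own subtree of height $H$. A leftover point is an unused basis vector. A pair consists of $\mathbf e_a$ and $\sigma\mathbf e_a$, for a hidden leaf $a$ of its subtree and a hidden sign $\sigma$. All squared distances lie in $\{0,2,4\}$, and the neighbor sets determine the product $F$ of the signs.

We use a tree version of the weights for ordered search [16]. Let $K[a,a']=2^{1-q}$ if the lowest common ancestor of $a$ and $a'$ has height $q\ge1$, and let $K[a,a]=0$. Each row of $K$ sums to $H$. Let $\Gamma$ be the sum, over the pairs, of the matrix that applies $K$ to the leaf of that pair, flips its sign, and fixes all other pairs. Then $\Gamma$ joins only inputs with opposite values of $F$, and $\|\Gamma\|=\lfloor m/2\rfloor H$.

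A cell that depends on the input belongs to one pair and to a node $v$ of its subtree, say of height $y$. Only the summand for that pair contributes to $\Gamma_c$. For $a\ne a'$, the cell differs exactly when one of $a,a'$ lies below $v$ and the other does not. The corresponding off-diagonal block of $K$ has squared Frobenius norm
$$2^y\sum_{y<q\le H}2^{q-1}4^{1-q}\le2 .$$
Hence $\|\Gamma_c\|\le\sqrt2$, and Lemma 4 gives the bound. ∎

Part (a) matches Corollary 1(a), and part (b) matches Theorem 1, up to logarithmic factors. The next theorem, proved in Appendix B, shows that Theorem 1 fails without the internal nodes.

**Theorem 3.** *Let $n\ge m^{10}$. In the classical sample-and-query model, Step 1 with $r=1$ and $\epsilon_1=1/2$ takes $\Omega(m^2)$ accesses.*

At depth $t=L$, the procedure of Lemma 2 uses only samples and entry queries. The weaker model can therefore estimate half of the pairs of any graph cheaply. What the trees add is the test that says which pairs are finished.

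## V. CONCLUSION

We have shown that $\tilde O(m/\epsilon^2)$ classical reads of the Kerenidis–Prakash structure give the entire normalized Gram matrix to entrywise error $\epsilon$. When the norm, margin, neighborhood size, conditioning and accuracy parameters contribute only polylogarithmic factors, the first two steps of NPE need $m\,\mathrm{polylog}(mn)$ classical reads. In high dimension, no quantum algorithm for the first step can lower this exponent of $m$.

Two questions remain open. The first is the exact power of $\log n$. The second is whether, with the same number of reads, one can output a low-dimensional embedding with these inner products in time nearly linear in $m$.

## APPENDIX A: THE PROOF OF LEMMA 1

Fix $v$ and write $p_l=p_l(v)$. A balanced edge is written $e=(i,j)$, with the heavier endpoint first.

*From visits to potentials.* This step is the standard link between Green functions and electrical networks [17]. For a real function $f$ on the vertices, define
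$$\mathcal E(f)=\sum_{\{l,l'\}\in E}\min\{p_l,p_{l'}\}\,(f_l-f_{l'})^2 .$$

Fix a balanced edge $e=(i,j)$. Give each edge $\{l,j\}$ at $j$ the conductance $c_{lj}=p_l$. Give every other edge the conductance $c_{ll'}=\min\{p_l,p_{l'}\}$. Let
$$\mathcal E_j(f)=\sum_{\{l,l'\}\in E}c_{ll'}(f_l-f_{l'})^2 ,$$
so that $\mathcal E\le\mathcal E_j$.

Start the walk at $i$, and regard a proposal of $j$ as absorption at $j$. From $l\ne j$, the walk passes to an adjacent vertex $l'$, possibly $j$, with probability $c_{ll'}/(d_lp_l)$. Let $\nu_l$ be the expected number of steps that begin at $l$. It is finite, since every reachable unabsorbed state leads back to $i$, where absorption has positive probability.

Put $f_l=\nu_l/(d_lp_l)$, with $f_l=0$ if $l=j$ or $d_lp_l=0$. Balancing the expected entries to and exits from each $l\ne j$ gives
$$\sum_{l'}c_{ll'}(f_l-f_{l'})=\mathbf 1\{l=i\}.$$
Multiplying by $f_l$ and summing gives $\mathcal E_j(f)=f_i$. Write $R_e=f_i>0$. Then $\mathbb E_{v,e}N=d_ip_iR_e$, so we must prove
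$$\sum_{e=(i,j)\text{ balanced}}p_ip_jR_e\le4J\sum_lp_l .\tag{A1}$$
When all the $p_l$ are equal, this follows from Foster's theorem [11]. For general weights we adapt its trace proof, familiar from Ref. [18].

*A quadratic form for each weight class.* For each integer power $u$ of two, let $\mathcal K_u=\{l:u\le p_l<2u\}$. Let $\Gamma_{j,u}$ be the set of $i\in\mathcal K_u$ such that $(i,j)$ is a balanced edge. For $e=(i,j)$ with $i\in\Gamma_{j,u}$, define a vector $\mathbf z_e$ by
$$\mathbf z_e^Tf=f_i-\bar f_{j,u}\quad\text{for all }f,$$
where $\bar f_{j,u}$ is the average of $f$ on $\Gamma_{j,u}$. Set
$$P_u=\sum_j\sum_{i\in\Gamma_{j,u}}p_j\,\mathbf z_{(i,j)}\mathbf z_{(i,j)}^T .$$

The average minimizes the sum of squared deviations. Each edge appears at most once in this sum, and its coefficient is the smaller of its two weights. Hence every $f$ satisfies
$$f^TP_uf\le\sum_j\sum_{i\in\Gamma_{j,u}}p_j(f_i-f_j)^2\le\mathcal E(f).\tag{A2}$$
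The vectors in $P_u$ are supported on $\mathcal K_u$. Writing $P_u^+$ for the pseudoinverse, we get
$$\sum_j\sum_{i\in\Gamma_{j,u}}p_j\,\mathbf z_{(i,j)}^TP_u^+\mathbf z_{(i,j)}=\operatorname{rank}P_u\le|\mathcal K_u| .\tag{A3}$$

*Bounding $R_e$.* Let $e=(i,j)$ with $i\in\Gamma_{j,u}$, and let $f$ be its potential from the first step. Since $p_j>0$, the vector $\mathbf z_e$ lies in the range of $P_u$. The Cauchy–Schwarz inequality and Eq. (A2) give
$$(f_i-\bar f_{j,u})^2\le(\mathbf z_e^TP_u^+\mathbf z_e)\,\mathcal E_j(f).$$
Each edge from $\Gamma_{j,u}$ to $j$ has conductance at least $u$, so
$$(\bar f_{j,u}-f_j)^2\le\frac1{|\Gamma_{j,u}|}\sum_{l\in\Gamma_{j,u}}(f_l-f_j)^2\le\frac{\mathcal E_j(f)}{u\,|\Gamma_{j,u}|}.$$
Because $f_i-f_j=\mathcal E_j(f)=R_e$, these two bounds give
$$R_e\le2\,\mathbf z_e^TP_u^+\mathbf z_e+\frac2{u\,|\Gamma_{j,u}|}.$$

Multiply by $p_ip_j\le2up_j$, sum over the balanced edges, and use Eq. (A3):
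$$\sum_ep_ip_jR_e\le4\sum_uu\,|\mathcal K_u|+4\sum_jp_j\,\big|\{u:\Gamma_{j,u}\ne\emptyset\}\big| .$$
We have $\sum_uu|\mathcal K_u|\le\sum_lp_l$. If $\Gamma_{j,u}$ is nonempty, then $[u,2u)$ meets $[p_j,p_j/\eta^2]$, which happens for at most $J-1$ values of $u$. This proves Eq. (A1). ∎

## APPENDIX B: THE PROOF OF THEOREM 3

Let $q=m^5$, and use $q^2$ coordinates $(s,y)$ with $1\le s,y\le q$. For functions $f_i$ from $\{1,\dots,q\}$ to itself, put
$$\mathbf x_i=q^{-1/2}\sum_s\mathbf e_{(s,f_i(s))}.$$
In the *null* distribution the $f_i$ are independent and uniform. In the *planted* distribution one uniformly random pair of rows shares a single function.

Two independent rows have expected inner product $1/q$. Except with probability $O(m^2/q)$, all such pairs have inner product below $1/4$, and so have squared distance above $3/2$. The margin promise then holds, and the neighbor graph has an edge only in the planted case. A correct algorithm therefore distinguishes the two distributions with advantage $1/3-o(1)$. Suppose it makes $Q\le m^2$ accesses. Norm queries and row samples give no information.

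Consider an idealized oracle for each distribution. It answers a sample request with $(s,y)$, where $s$ is uniform among the values that have not yet appeared and $y$ is uniform. It reports entry $(s,y)$ of row $i$ as nonzero exactly when that coordinate was sampled earlier from row $i$ or its planted partner.

We couple the real and idealized oracles. A real sample repeats an earlier value of $s$ with probability at most $Q/q$. Until the oracles disagree, a value $f_i(s)$ that no sample has revealed is uniform on at least $q-Q$ possibilities, so an entry query hits it with probability at most $1/(q-Q)$. The two transcripts thus differ with probability $O(Q^2/q)=o(1)$.

In the idealized null experiment, say that an entry query *tests* $\{i,j\}$ if it asks row $i$ for a coordinate sampled from row $j$. Each query tests at most one pair. The two idealized experiments agree until the planted pair is tested. That pair is independent of the null run, so it is tested with probability at most $Q/\binom m2$. Hence $Q/\binom m2\ge1/3-o(1)$. ∎

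## REFERENCES

[1] I. Kerenidis and A. Prakash, Quantum recommendation systems, ITCS (2017).

[2] X. He, D. Cai, S. Yan, and H.-J. Zhang, Neighborhood preserving embedding, ICCV (2005).

[3] S.-J. Pan, L.-C. Wan, H.-L. Liu, Y.-S. Wu, S.-J. Qin, Q.-Y. Wen, and F. Gao, Quantum algorithm for Neighborhood Preserving Embedding, arXiv:2110.11541.

[4] Y.-M. Li, H.-L. Liu, S.-J. Pan, S.-J. Qin, F. Gao, and Q.-Y. Wen, A general quantum matrix exponential dimensionality reduction framework based on block-encoding, arXiv:2306.09606.

[5] E. Tang, A quantum-inspired classical algorithm for recommendation systems, STOC (2019).

[6] W. B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. **26**, 189 (1984).

[7] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang, Sampling methods for inner product sketching, arXiv:2309.16157.

[8] M. G. Herold, D. Nanongkai, J. Spoerhase, N. Varma, and Z. Wu, Sublinear data structures for nearest neighbor in ultra high dimensions, arXiv:2503.03079.

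[9] S. Aaronson, Shadow tomography of quantum states, STOC (2018).

[10] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang, Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning, arXiv:1910.06151.

[11] R. M. Foster, The average impedance of an electrical network, in *Contributions to Applied Mechanics (Reissner Anniversary Volume)* (1949).

[12] D. A. Spielman and S.-H. Teng, Spectral sparsification of graphs, SIAM J. Comput. **40**, 981 (2011).

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[14] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf, Quantum lower bounds by polynomials, J. ACM **48**, 778 (2001).

[15] H. Barnum, M. Saks, and M. Szegedy, Quantum query complexity and semi-definite programming, CCC (2003); R. Špalek and M. Szegedy, All quantum adversary methods are equivalent, Theory Comput. **2**, 1 (2006).

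[16] P. Høyer, J. Neerbek, and Y. Shi, Quantum complexities of ordered searching, sorting, and element distinctness, Algorithmica **34**, 429 (2002).

[17] R. Lyons and Y. Peres, *Probability on Trees and Networks* (Cambridge University Press, 2016), Chap. 2.

[18] D. A. Spielman and N. Srivastava, Graph sparsification by effective resistances, SIAM J. Comput. **40**, 1913 (2011).
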